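\documentclass[leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Central Tails of Arbitrary Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random walk with i.i.d.\ real steps is compared with a convex or concave boundary at any deterministic times between $N$ and $2N$. The probabilities of changing sides between consecutive comparisons are shown to have a sum of squares bounded by an absolute constant. Nothing is assumed of the step law, and the exponent $2$ is optimal. For a constant boundary, the tail is also bounded in terms of its averages over $n$, with optimal exponent $1/3$. This is a finite, distribution-free form of Doney's theorem on Spitzer's condition.
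\end{abstract}

\maketitle

\section{Introduction}
Let $X,X_1,X_2,\dots$ be i.i.d.\ real random variables, and set $S_n=X_1+\dots+X_n$. When $X=\pm1$ with $\P[X=1]=p$, the probability $\P[S_n>0]$ is the central binomial tail. Telgarsky \cite{telgarsky} analyzed it by letting $n$ grow and recording the mass which crosses the origin: for odd $n$,
\begin{equation}\label{eq:coin}
\P[S_{n+2}>0]-\P[S_n>0]=(p-1/2)\binom{n+1}{(n+1)/2}\bigl(p(1-p)\bigr)^{(n+1)/2}.
\end{equation}
Other step laws can behave much less regularly. However large $n$ is, there is a law for which the $n$th step alone changes the tail by roughly $1/e$. Nevertheless, the total motion of mass across the boundary obeys one bound for all laws. (The letter $C$ denotes an absolute constant, not always the same.)

\begin{thm}\label{thm:main}
Let $(x_n)$ be a convex or concave real sequence, and set $A_n=[S_n>x_n]$. For every law of $X$ and all integers $1\le n_0<n_1<\dots<n_J$,
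\begin{equation}\label{eq:main}
\sum_{j=1}^J\P[A_{n_{j-1}}\triangle A_{n_j}]^2\le C\Bigl(1+\ln\frac{n_J}{n_0}\Bigr).
\end{equation}
In particular, the same bound holds for $\sum_j(\P[A_{n_j}]-\P[A_{n_{j-1}}])^2$.
\end{thm}

The fair coin attains the logarithmic growth, so up to a constant factor, no random walk has a rougher central tail. The admissible boundaries include $x_n=0$ and $x_n=bn+z\sqrt n$.

The proof has two parts. Section~\ref{sec:conc} (``Concentration via Poissonization'') strengthens the Kolmogorov--Rogozin inequality so that it controls all length scales simultaneously. Section~\ref{sec:cross} (``Bounding the Crossing Probabilities'') then sorts the scales according to whether drift or noise prevails. The closest earlier results bound a single step, and either have a constant which depends on the law or require the law to be centered. They are discussed in Section~\ref{sec:level}, along with examples showing what cannot be improved.

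Section~\ref{sec:avg} (``Bounding with Averages'') treats constant boundaries. An approximate form of the monotonicity in \eqref{eq:coin} is shown to hold for every walk, and consequently each tail is controlled by the averages of its neighbors. Section~\ref{sec:doney} weakens this bound into Doney's theorem. The bounds are collected in Section~\ref{sec:summary}, and Section~\ref{sec:general} extends Theorem~\ref{thm:main} to several boundaries and to continuous time.

\section{Concentration via Poissonization}\label{sec:conc}
For a random variable $Z$ and $\ell\ge0$, define
\[
Q(Z;\ell)=\sup_y\P[y<Z\le y+\ell].
\]
This function of $\ell$ is nondecreasing and subadditive, and it vanishes at $0$ because the intervals are half open.

\begin{thm}\label{thm:kr}
Let $V_1,\dots,V_k$ be independent real random variables with sum $V$, and let $V_i'$ be an independent copy of $V_i$. Then
\[
\sum_{i=1}^k\E\bigl[Q(V;|V_i-V_i'|)^2\bigr]\le8.
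\]
\end{thm}

Restricting each expectation to the event $|V_i-V_i'|\ge\ell$ leaves
\[
Q(V;\ell)^2\sum_i\P[|V_i-V_i'|\ge\ell]\le8,
\]
which is the Kolmogorov--Rogozin inequality \cite{rogozin,esseen68}. The classical statement is thus the weak-type version of Theorem~\ref{thm:kr}. The passage to a compound Poisson law below is a standard device (cf.\ Le~Cam \cite{lecam}), and the last step is a Poisson analogue of the bound on the influences of a weighted majority used by Peres \cite{peres}.

\begin{proof}
Let $\nu$ be half the sum of the laws of the $V_i-V_i'$, a finite symmetric measure. Let $(Z_m)$ be the points of a Poisson process with intensity $\nu$, and set $T=\sum_mZ_m$. If $f_i$ is the characteristic function of $V_i$, then $w\le e^{w-1}$ gives
\[
|\E e^{itV}|=\prod_i|f_i(t)|\le\exp\Bigl(-\frac12\sum_i(1-|f_i(t)|^2)\Bigr)=\E e^{itT}.
\]
For $\ell>0$, the function $\Lambda(y)=(1-|y|/\ell)_+$ has a nonnegative, integrable Fourier transform. Hence $\E\Lambda(V-y)\le\E\Lambda(T)$ for every $y$. Since $\Lambda\ge1/2$ on $[-\ell/2,\ell/2]$,
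\begin{equation}\label{eq:QT}
Q(V;\ell)\le2\,\P[|T|<\ell].
\end{equation}

Next, set $g(z)=\E\sgn(T+z)$. By the symmetry of $T$, the function $g$ is odd, and $g(z)=\P[-z<T\le z]$ for $z>0$. Thus \eqref{eq:QT} gives $Q(V;|z|)\le2|g(z)|$. The variable $W=\sum_mg(Z_m)$ has mean $0$ and variance $\int g^2d\nu$, and the Mecke formula \cite[Theorem~4.1]{lastpenrose} yields
\[
\int g^2\,d\nu=\int g(z)\,\E\sgn(T+z)\,\nu(dz)=\E[W\sgn T]\le\Bigl(\int g^2\,d\nu\Bigr)^{1/2}.
\]
So $\int g^2d\nu\le1$, and the sum in the statement equals $2\int Q(V;|z|)^2\,\nu(dz)\le8$.
\end{proof}

Two consequences will be needed. Fix $N\ge1$ and a median $a$ of $X$, and write
\[
Q(\ell)=Q(S_N;\ell),\qquad \xi=X-a,\qquad D(\ell)=\E\min\{\xi^2/\ell^2,1\}.
\]

\begin{lem}\label{lem:Q}
When $1\le h\le N$, $a_h$ is a median of $S_h$, and $\ell>0$,
\begin{align}
\E\bigl[Q(|S_h-a_h|)^2\bigr]&\le32h/N,\label{eq:strong}\\
Q(\ell)^2D(\ell)&\le128/N.\label{eq:weak}
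\end{align}
\end{lem}

\begin{proof}
Write $S_N$ as a sum of $\lfloor N/h\rfloor\ge N/(2h)$ independent copies of $S_h$ and a remainder. By Theorem~\ref{thm:kr}, $\E[Q(|S_h-S_h'|)^2]\le16h/N$ for an independent copy $S_h'$. Given $S_h$, the inequality $|S_h-S_h'|\ge|S_h-a_h|$ holds with probability at least $1/2$, and \eqref{eq:strong} follows.

For $0<z\le\ell$, subadditivity gives $Q(\ell)\le(2\ell/z)Q(z)$. Hence $Q(\ell)\min\{|\xi|/\ell,1\}\le2Q(|\xi|)$, and \eqref{eq:weak} follows from the case $h=1$ of \eqref{eq:strong}.
\end{proof}

\section{Bounding the Crossing Probabilities}\label{sec:cross}
Suppose first that $N\le n_0<\dots<n_J\le2N$. The first $N$ steps will serve only to spread out the walk. For $N\le n\le2N$, set
\[
Y_n=S_n-S_N-x_n,
\]
so that $(Y_n)$ is independent of $S_N$, and $A_n=[-S_N<Y_n]$. Let $I_j$ be the closed interval with endpoints $Y_{n_{j-1}}$ and $Y_{n_j}$. The times $n_{j-1}<n\le n_j$ form \emph{block} $j$, whose size is $h_j$. Also write $\xi_n=X_n-a$.

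In place of the law of $-S_N$, consider any atomless probability measure $\mu$ satisfying
\begin{equation}\label{eq:mu}
\mu(I)\le Q(|I|)\quad\text{for every bounded interval }I.
\end{equation}
The aim is to bound the expectation of
\begin{equation}\label{eq:pairs}
\sum_j\mu(I_j)^2=\iint\#\{j:u,v\in I_j\}\,\mu(du)\,\mu(dv).
\end{equation}
Each pair $(u,v)$ is handled according to the drift of the walk at scale $|u-v|$.

\begin{defn}
For $\ell>0$ and $N<n\le2N$, set
\[
d_n(\ell)=a+\E\bigl[\xi\1_{|\xi|\le\ell}\bigr]-(x_n-x_{n-1}).
\]
At scale $\ell$, time $n$ is \emph{rising} if $d_n(\ell)>2\ell D(\ell)$, \emph{falling} if $d_n(\ell)<-2\ell D(\ell)$, and \emph{level} otherwise. A block is rising, falling, or level if all of its times are, and otherwise it is \emph{mixed}.
\end{defn}

\begin{rem}\label{rem:mixed}
Since $(x_n)$ is convex or concave, $d_n(\ell)$ is monotone in $n$. At each scale, therefore, the times of each kind form an interval, and at most two blocks are mixed. No other property of the boundary is used.
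\end{rem}

At scale $\ell$, a step decomposes as
\begin{equation}\label{eq:step}
Y_n-Y_{n-1}=d_n(\ell)+\ell t_n+\xi_n\1_{|\xi_n|>\ell},
\end{equation}
where $\ell t_n$ is $\xi_n\1_{|\xi_n|\le\ell}$ minus its mean. Note that $|t_n|\le2$ and $\E t_n^2\le D(\ell)$.

The first lemma says that a level block covers only pairs with little mass between them.

\begin{lem}\label{lem:level}
There are random variables $R_j\ge0$ with $\E R_j^2\le Ch_j/N$ such that $Q(\ell)\le R_j$ whenever block $j$ is level at scale $\ell$ and $0<\ell\le|I_j|$.
\end{lem}

\begin{proof}
The increment $Z=Y_{n_j}-Y_{n_{j-1}}$ is distributed as a translate of $S_{h_j}$. Let $z$ be a median of $Z$, and set
\[
R_j=\max\bigl\{2Q(|Z-z|),\ (5120\,h_j/N)^{1/2}\bigr\}.
\]
The bound on $\E R_j^2$ follows from \eqref{eq:strong}.

If $h_jD(\ell)\ge1/40$, then $Q(\ell)\le R_j$ by \eqref{eq:weak}. Otherwise, sum \eqref{eq:step} over the block. The first terms total at most $2\ell h_jD(\ell)\le\ell/4$ in absolute value. By Chebyshev's inequality, the second terms total at most $\ell/4$ in absolute value, except with probability at most $16h_jD(\ell)$. The third terms all vanish, except with probability at most $h_jD(\ell)$. Thus
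\[
\P[|Z|\le\ell/2]\ge1-17/40>1/2,
\]
which forces $|z|\le\ell/2$. Now $\ell\le|I_j|=|Z|$ implies $\ell\le2|Z-z|$, and subadditivity gives $Q(\ell)\le R_j$.
\end{proof}

At a rising scale, repeated crossings must be paid for by large jumps. The next lemma bounds this cost over all scales together, which is where the classical weak-type inequality would not suffice.

\begin{lem}\label{lem:rising}
For $u<v$, let $M(u,v)$ be the number of blocks $j$ which are rising at scale $v-u$ and satisfy $u,v\in I_j$. Then
\[
\iint_{u<v}\E M(u,v)\,\mu(du)\,\mu(dv)\le C.
\]
The same holds with ``falling'' in place of ``rising''.
\end{lem}

\begin{proof}
Fix $u<v$, and set $\ell=v-u$ and
\[
\varphi(y)=\frac1{1+e^{-(y-u)/\ell}},\qquad
b_n(u,v)=|\varphi(Y_n)-\varphi(Y_n-\xi_n)|\,\1_{|\xi_n|>\ell}.
\]
By \eqref{eq:step},
\[
\varphi(Y_n)\ge\varphi\bigl(Y_{n-1}+d_n(\ell)+\ell t_n\bigr)-b_n(u,v).
\]
Since $e^{-t}\le1-t+2t^2$ on $[-2,2]$, it holds that $\E e^{-t_n}\le e^{2D(\ell)}$. The map $w\mapsto1/(1+w)$ is convex and decreasing on $[0,\infty)$, so at a rising time $n$, for every $y$,
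\[
\E\varphi\bigl(y+d_n(\ell)+\ell t_n\bigr)\ge\varphi\bigl(y+d_n(\ell)-2\ell D(\ell)\bigr)\ge\varphi(y).
\]
Consequently, for any $H_n\in\{0,1\}$ determined by the steps before $n$,
\begin{equation}\label{eq:submart}
\E\bigl[H_n(\varphi(Y_n)-\varphi(Y_{n-1}))\bigr]\ge-\E b_n(u,v).
\end{equation}

Now use Doob's crossing argument. Let the rising times be $r<n\le s$, and let $K$ be the number of downcrossings of $Y_r,\dots,Y_s$ from $[v,\infty)$ to $(-\infty,u]$. Take $H_n=1$ exactly when such a downcrossing is in progress at time $n-1$. As $\varphi(v)-\varphi(u)>1/5$ and $0\le\varphi\le1$,
\[
\sum_{r<n\le s}H_n(\varphi(Y_n)-\varphi(Y_{n-1}))\le1-K/5.
\]
Among the blocks counted by $M(u,v)$, at most $K$ move down and at most $K+1$ move up. Hence \eqref{eq:submart} gives
\begin{equation}\label{eq:M}
\E M(u,v)\le11+10\sum_{N<n\le2N}\E b_n(u,v).
\end{equation}

It remains to integrate $b_n$, for which take $\xi_n\ne0$. Let $L$ be the interval between $Y_n-\xi_n$ and $Y_n$; it has length $|\xi_n|$ and does not depend on $(u,v)$. From the tails of $\varphi$,
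\[
b_n(u,v)\le e^{-\operatorname{dist}(u,L)/|\xi_n|}\,\1_{v-u<|\xi_n|}.
\]
By \eqref{eq:mu}, integrating the indicator over $v>u$ gives at most $Q(|\xi_n|)$. Tiling the line by translates of $L$, the integral of the exponential over $u$ is at most
\[
\Bigl(1+2\sum_{i\ge0}e^{-i}\Bigr)Q(|\xi_n|)\le5Q(|\xi_n|).
\]
Therefore, by \eqref{eq:strong} with $h=1$,
\[
\sum_{N<n\le2N}\iint_{u<v}\E b_n(u,v)\,\mu(du)\,\mu(dv)\le5N\,\E\bigl[Q(|\xi|)^2\bigr]\le160.
\]
With \eqref{eq:M}, this proves the first claim. The second follows by reflecting the steps, the boundary, and $\mu$ through the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split the count in \eqref{eq:pairs} by the kind of block $j$ at scale $|u-v|$; the diagonal $u=v$ has measure zero. Mixed blocks contribute at most $2$ by Remark~\ref{rem:mixed}. Rising and falling blocks contribute at most $C$ in expectation by Lemma~\ref{lem:rising}.

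If block $j$ is level and $u,v\in I_j$, then by Lemma~\ref{lem:level} and \eqref{eq:mu}, the interval between $u$ and $v$ has $\mu$-mass at most $R_j$. For fixed $u$, this confines $v$ to a set of mass at most $2R_j$. The level contribution of block $j$ is thus at most
\[
2R_j\,\mu(I_j)\le\tfrac12\mu(I_j)^2+2R_j^2.
\]
Since $\sum_jh_j\le N$, taking expectations and rearranging yields
\begin{equation}\label{eq:path}
\E\sum_j\mu(I_j)^2\le C.
\end{equation}

Now let $\mu$ be the law of $-S_N+\eta U$, where $\eta>0$ and $U$ is independent of the walk and uniform on $[0,1]$. This measure is atomless and satisfies \eqref{eq:mu}. The events $A_n^\eta=[-S_N+\eta U<Y_n]$ have
\[
\P[A^\eta_{n_{j-1}}\triangle A^\eta_{n_j}]=\E\mu(I_j),
\]
and they increase to $A_n$ as $\eta\downarrow0$. By Jensen's inequality and \eqref{eq:path}, the sum in \eqref{eq:main} is at most $C$ whenever all the times lie in one window $[N,2N]$.

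In general, set $k=\lfloor\log_2(n_J/n_0)\rfloor$, and cover the times by the windows $[2^in_0,2^{i+1}n_0]$ for $0\le i\le k$. At most $k$ pairs $(n_{j-1},n_j)$ fail to lie in a single window, and each of these contributes at most $1$. The total is at most $C(k+1)+k$.
\end{proof}

\section{Relationship to Level Crossing Bounds}\label{sec:level}
Sign changes of symmetric walks were studied by Erd\H os and Hunt \cite{erdoshunt}. Without symmetry, the following is known.

\begin{thm}[Siegmund-Schultze and von Weizs\"acker \cite{ssvw}]\label{thm:ssvw}
For each fixed law of $X$, the probability that the walk crosses a given level at time $n$ is $O(n^{-1/2})$.
\end{thm}

For the net motion, Zaitsev proved that $\sup_x|\P[S_{n+1}>x]-\P[S_n>x]|\le C/\sqrt n$, provided $0$ is a median of $X$ (see \cite{arakzaitsev}). Neither statement holds uniformly over all laws. Indeed, let $X=-N$ with probability $1/N$, and $X=1$ otherwise. Then $S_{N+1}>0$ requires that no negative step occur, whereas $S_{N+2}>0$ permits one. Hence
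\[
\P[S_{N+2}>0]-\P[S_{N+1}>0]\to1/e\qquad(N\to\infty).
\]

Taking consecutive times in Theorem~\ref{thm:main} shows that the rate $n^{-1/2}$ does hold uniformly in mean square over each window $[N,2N]$. The theorem also permits curved boundaries and arbitrarily uneven times. By the Cauchy--Schwarz inequality on dyadic windows, the expected number of crossings of a convex or concave boundary up to time $n$ is at most $C\sqrt n$, for every law.

\begin{rem}\label{rem:sharp}
Let $X=\pm1$ be fair and $x_n=0$. For even $m$, the steps from $m-1$ to $m$ and from $m$ to $m+1$ each change the tail by
\[
\frac12\binom m{m/2}2^{-m}\sim\frac1{\sqrt{2\pi m}}
\]
in absolute value (cf.\ \cite[Remark~2.4]{telgarsky}). The squared changes up to time $n$ thus sum to $(1+o(1))\ln(n)/(2\pi)$, so the logarithm in \eqref{eq:main} is needed. For $r<2$, the $r$th powers over $[N,2N]$ sum to order $N^{1-r/2}$, so the exponent cannot be lowered.
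\end{rem}

\begin{rem}
Monotonicity of the boundary cannot replace convexity. With $X=1$ and $x_n=2\lfloor n/2\rfloor$, the walk changes sides at every step.
\end{rem}

\section{Bounding with Averages}\label{sec:avg}
In this section the boundary is a constant $x$, and $\rho_n=\P[S_n>x]$. By \eqref{eq:coin}, the central tail of a coin is monotone along odd $n$, in the direction of its bias. A general walk may favor different directions on different time scales, but on each scale it is nearly monotone.

\begin{thm}\label{thm:mono}
Let $n\ge1$ and $1\le h\le H$ be integers. If $\P[S_{2H}\ge0]\ge1/2$, then
\[
\rho_{n+h}\ge\rho_n-\sqrt{40H/n}.
\]
If $\P[S_{2H}\le0]\ge1/2$, then $\rho_{n+h}\le\rho_n+\sqrt{40H/n}$.
\end{thm}

At least one of the two hypotheses always holds, and neither involves $n$, $h$, or $x$. The proof needs the following application of the standard fourth moment method.

\begin{lem}\label{lem:sub}
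When $1\le h<M$ and $k=\min\{h,M-h\}$,
\[
\P[S_h\ge0]\ge\frac k{40M}\,\P[S_M\ge0].
\]
The same holds with both events defined by strict inequalities.
\end{lem}

\begin{proof}
Condition on the multiset $\{X_1,\dots,X_M\}$, and set $W=S_h-hS_M/M$. It suffices to show that $W\ge0$ with conditional probability at least $k/(40M)$.

One of $\pm W$ is a sum of $k$ draws without replacement from the centered population. Let $m_2$ and $m_4$ be the second and fourth moments of that population, so that $m_4\le Mm_2^2$. If $m_2=0$ then $W=0$, so take $m_2>0$. Passing to draws with replacement can only increase the fourth moment \cite[Theorem~4]{hoeffding}. Since $k\le M/2$,
\[
\E W^2=km_2\frac{M-k}{M-1}\ge\frac{km_2}2,\qquad
\E W^4\le km_4+3k^2m_2^2\le\frac52kMm_2^2.
\]
H\"older's inequality gives $(\E|W|)^2\ge(\E W^2)^3/\E W^4$. As $\E W=0$, also
\[
(\E|W|)^2=4(\E W_+)^2\le4\,\E W^2\,\P[W>0].
\]
Hence $\P[W>0]\ge(\E W^2)^2/(4\E W^4)\ge k/(40M)$.
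\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Set $g(y)=\P[S_n+y>x]$, so that $g$ is nondecreasing, $g(0)=\rho_n$, and $\E g(S_h)=\rho_{n+h}$. The first $n+h$ steps contain at least $n/h$ disjoint groups of size $h$. The conditional expectation of $\1_{S_{n+h}>x}$ given any one group is distributed as $g(S_h)$. After centering, these conditional expectations are projections onto mutually orthogonal subspaces, so Bessel's inequality gives
\[
\Var g(S_h)\le\frac h{4n}.
\]
In the first case, Lemma~\ref{lem:sub} with $M=2H$ shows that $g(S_h)\ge\rho_n$ with probability at least $h/(160H)$. Therefore
\[
(\rho_n-\rho_{n+h})_+^2\,\frac h{160H}\le\frac h{4n},
\]
as claimed. For the second case, apply the lemma to $-X$.
\end{proof}

Near monotonicity prevents a single tail from straying far from the averages around it.

\begin{thm}\label{thm:tauber}
Let $n\ge1$ and $\rho\in[0,1]$ be given, and set
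\[
\delta_n=\frac1n\max_{n/2\le k\le l\le2n}\Bigl|\sum_{m=k}^l(\rho_m-\rho)\Bigr|.
\]
Then, for every law of $X$ and every $x$,
\begin{equation}\label{eq:tauber}
|\rho_n-\rho|\le9\,\delta_n^{1/3}.
\end{equation}
\end{thm}

\begin{proof}
Let $0\le H\le n/2$ be an integer. The averages of $\rho_m$ over $[n-H,n]$ and over $[n,n+H]$ are each within $n\delta_n/(H+1)$ of $\rho$. By Theorem~\ref{thm:mono} (or trivially, if $H=0$), $\rho_n$ lies between these two averages, up to an error of $\sqrt{80H/n}$. Thus
\[
|\rho_n-\rho|\le\frac{n\delta_n}{H+1}+\sqrt{80H/n}.
\]
When $\delta_n\le1$, the choice $H=\lfloor n\delta_n^{2/3}/2\rfloor$ bounds the right side by $(2+\sqrt{40})\,\delta_n^{1/3}$. When $\delta_n>1$, there is nothing to prove.
\end{proof}

These additive bounds say little about very small tails. For $x=0$, a multiplicative comparison is available.

\begin{thm}\label{thm:harnack}
When $n/2\le m\le3n/2$,
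\begin{equation}\label{eq:harnack}
\P[S_m>0]\ge\frac1{160}\,\P[S_n>0]^2.
\end{equation}
\end{thm}

The square is needed even for $m=n+1$. If $X=n$ with probability $q$, and $X=-1$ otherwise, then as $q\to0$ the tails at times $n$ and $n+1$ are asymptotic to $nq$ and $\binom{n+1}2q^2$.

\begin{proof}
Combine $\P[S_{2n}>0]\ge\P[S_n>0]^2$ with Lemma~\ref{lem:sub} for $h=m$ and $M=2n$.
\end{proof}

\section{Relationship to Doney's Theorem}\label{sec:doney}
A walk satisfies Spitzer's condition \cite{spitzer} if $n^{-1}\sum_{m\le n}\P[S_m>0]$ converges; this is the hypothesis of the generalized arcsine law. Whether it forces the tails themselves to converge was settled about four decades later.

\begin{thm}[Doney \cite{doney}; Bertoin and Doney \cite{bertoindoney}]
If $n^{-1}\sum_{m\le n}\P[S_m>0]\to\rho\in[0,1]$, then $\P[S_n>0]\to\rho$.
\end{thm}

Each sum in the definition of $\delta_n$ is a difference of two partial sums, so Spitzer's condition gives $\delta_n\to0$. Theorem~\ref{thm:tauber} therefore implies this result, including the endpoints $\rho\in\{0,1\}$, without any use of ladder variables. It also transfers rates: if the averages are within $O(n^{-\beta})$ of $\rho$, then the tails are within $O(n^{-\beta/3})$.

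The exponent in \eqref{eq:tauber} cannot be raised, and once more a coin shows this. Let $B$ be binomial with parameters $n$ and $p=4/5$, and let $S_n=B-np$, $x=0$, and $\sigma=2/5$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The lattice Edgeworth expansion \cite{esseen45,kolassa} states that, uniformly over integers $k$, with $z=(k+1/2-np)/(\sigma\sqrt n)$,
\[
\P[B\le k]=\Phi(z)+\frac{(1-2p)(1-z^2)}{6\sigma\sqrt n}\,\phi(z)+\frac{P(z)}n\,\phi(z)+O(n^{-3/2}),
\]
where $P$ is a fixed odd polynomial. Take $k=\lfloor np\rfloor$, so that $z=O(n^{-1/2})$. With braces denoting the fractional part,
\[
\rho_n-\frac12=\frac{\{4n/5\}-2/5}{\sigma\sqrt{2\pi n}}+O(n^{-3/2}).
\]
The numerator has period $5$ and mean zero. For $\rho=1/2$, summation by parts then gives $\delta_n=O(n^{-3/2})$, whereas $|\rho_n-1/2|$ has order $n^{-1/2}$ along multiples of $5$.

\section{Summary of Bounds}\label{sec:summary}
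Each bound below holds for every i.i.d.\ real step law. In each case, a two-point law shows that the exponent is optimal.

\begin{center}
\begin{tabular}{llll}
\hline
Bound & Boundary & Exponent & Example\\
\hline
\eqref{eq:main} & convex or concave & $2$ & fair coin\\
\eqref{eq:tauber} & constant & $1/3$ & centered coin of bias $4/5$\\
\eqref{eq:harnack} & zero & $2$ & rare upward jump\\
\hline
\end{tabular}
\end{center}

The best multiplicative constants are not determined here.

\section{General Tails of Random Walks}\label{sec:general}
Because Theorem~\ref{thm:main} bounds symmetric differences, it passes to events built from several boundaries.

\begin{thm}
\begin{enumerate}
\item[(a)] Let the steps be i.i.d.\ in $\R^d$. Let $A_n$ be a fixed Boolean combination of the $k$ events $[\langle w_i,S_n\rangle>x_n^{(i)}]$, where $w_i\in\R^d$ and each sequence $(x^{(i)}_n)$ is convex or concave. Then \eqref{eq:main} holds with $Ck^2$ in place of $C$.
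\item[(b)] Let $(S_t)$ be a real L\'evy process, let $x$ be convex or concave on $(0,\infty)$, and set $A_t=[S_t>x(t)]$. Then \eqref{eq:main} holds for all real times $0<n_0<\dots<n_J$.
\end{enumerate}
\end{thm}

For instance, part (a) covers the event that a given candidate among $k+1$ wins a plurality election with $n$ i.i.d.\ voters, ties being broken in a fixed order.

\begin{proof}
For (a), the combination can change only if one of its $k$ constituents does. Apply Theorem~\ref{thm:main} to each, and use Minkowski's inequality.

For (b), rational times lie on a common grid, along which $S$ is a random walk with i.i.d.\ steps. For general times, raise the boundary by some $\eta>0$ for which $\P[S_{n_j}=x(n_j)+\eta]=0$ for every $j$; all but countably many $\eta$ qualify. Since $x$ is continuous and $S$ is stochastically continuous, the bound for the raised boundary follows by rational approximation. Finally, let $\eta\downarrow0$.
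\end{proof}

Whether (a) holds for arbitrary convex subsets of $\R^d$, with a constant depending only on $d$, is left open.

\end{document}
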